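# An Extrapolated Entropic Approximation for Distributionally Robust Reward-Risk Ratio Optimization with Subanalytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Meskarian and Xu approximate a robust reward-risk ratio problem with moment constraints by a program with one entropic constraint of parameter $\gamma$. The known error estimates for such schemes are of order $\ln\gamma/\gamma$. We show that a fixed linear combination of three optimal values of this program, solved with a prescribed bound on the multipliers, has error $o(1/\gamma)$. We assume that the data are continuous and subanalytic on compact sets, that the reference distribution has full support and a bounded subanalytic density, and that the expected shortfall is bounded away from zero on a nonempty ambiguity set. No Slater condition, error bound, concavity or nondegeneracy is needed. For affine returns, quadratic moments and a uniform reference distribution on a polytope, $m+1\ge3$ optimal values give error $O(1/(\gamma\ln^m\gamma))$ under the Slater condition. No fixed linear rule with $m+1$ nodes has a better order on this class. If subanalyticity is replaced by finite smoothness, no such rule removes the logarithm.

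**Key words.** Reward-risk ratio, distributionally robust optimization, entropic risk measure, Richardson extrapolation, subanalytic functions

## 1 Introduction

A reward-risk ratio compares the expected excess return of a portfolio with its expected shortfall. When only some moments of the returns are known, it is natural to maximize the smallest ratio compatible with them. Liu, Meskarian and Xu [17] dualize this problem into a semi-infinite program. Following Liu and Xu [18], they then replace the semi-infinite constraint by an entropic constraint with parameter $\gamma$. Their main stability result [17, Theorem 3.1] bounds the errors in the feasible set and in the optimal value by a constant times the largest gap between the two constraint functions. It rests on a Slater condition for the moments and on an assumed error bound.

The size of this gap has since been estimated. For Lipschitz data and the uniform distribution on a convex body in $\mathbb R^k$, it is at most $(k\ln\gamma+O(1))/\gamma$; see Wei, Haskell and Zhao [23]. Azizian, Iutzeler and Malick [3] obtain the same order for Wasserstein ambiguity, and Carlier, Malamut and Sylvestre [7] obtain it for weak transport with moment constraints. For transport problems there are also sharp expansions [6], and Malamut and Sylvestre [19] show that the logarithm comes from the entropy term.

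A classical way to reduce such a bias is to extrapolate in the parameter, as Fiacco and McCormick [14] did for barrier methods. Bach [4] analyzes extrapolation for smoothed finite maxima, and Chizat et al. [8] do so for entropic transport. These analyses start from an expansion obtained under nondegeneracy or regularity conditions. In moment problems, however, the active indices may form a continuum, solutions need not be unique, and optimal multipliers may fail to exist. The theory of singular Laplace integrals [2] does not apply directly either. It treats a fixed phase, whereas here the phase depends on an optimizer that moves with $\gamma$.

In this paper we show that extrapolation succeeds despite these degeneracies. The contributions are as follows.

- For continuous data, the error bound assumed in [17] follows from the positive lower bound on the expected shortfall that is already imposed there. This gives a stability theorem without constraint qualifications (Theorem 2.1).

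- For subanalytic data and reference density, we prove our main result (Theorem 3.1). If $\tau(\gamma)$ is the approximate optimal ratio, computed with a prescribed multiplier bound, and $\tau^*$ is the true one, then
$$\tau(\gamma)-4\tau(2\gamma)+4\tau(4\gamma)=\tau^*+o(1/\gamma).$$
Under the Slater condition a fixed multiplier bound suffices, and each of the two errors estimated in [17, Theorem 3.1] has the form $(\kappa\ln\gamma+O(\ln\ln\gamma))/\gamma$.

- For affine returns, quadratic moments and a uniform reference distribution on a polytope, the rule with $m+1\ge3$ nodes has error $O(1/(\gamma\ln^m\gamma))$ under the Slater condition (Theorem 4.1). This order is optimal among fixed linear rules, and finite smoothness cannot replace subanalyticity (Theorem 5.1).

Throughout, $\|\cdot\|$ is the Euclidean norm, $d(w,A)$ is the distance from $w$ to $A$, and $\mathbb H$ is the Hausdorff distance. We write $a_+=\max(a,0)$, $a_-=\max(-a,0)$, and $|D|$ for the length of $D\subset\mathbb R$. For large $\gamma$ we put
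$$s:=\ln\gamma,\qquad \eta:=s/\gamma .$$
The positive constants $c$ and $C$ may change from line to line.

## 2 Robust ratio model and entropic approximation

Let $X\subset\mathbb R^n$ be the decision set and $\Xi\subset\mathbb R^k$ the support set. Let $Z(x,\xi):=f(x,\xi)-Y(\xi)$ be the return in excess of a benchmark. Denote by $\mathscr P$ the probability measures on $\Xi$. Given $\psi:\Xi\to\mathbb R^q$ and a closed convex cone $\mathcal K$, put
$$\mathcal P:=\{P\in\mathscr P:\mathbb E_P[\psi]\in-\mathcal K\}.$$
The model of [17] has $\mathcal K=\{0\}^p\times\mathbb R^{q-p}_+$. The robust problem is
$$\tau^*:=\max_{x\in X}\rho(x),\qquad \rho(x):=\min_{P\in\mathcal P}\frac{\mathbb E_P[Z(x,\xi)]}{\mathbb E_P[Z(x,\xi)_-]}.\tag{2.1}$$

**Assumption 2.1** *The sets $X$ and $\Xi$ are nonempty and compact, $Z$ and $\psi$ are continuous, and $\mathcal P\ne\emptyset$. There is $\epsilon>0$ such that $\mathbb E_P[Z(x,\xi)_-]\ge\epsilon$ for all $x\in X$ and $P\in\mathcal P$.*

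With $M:=\max|Z|$ we have $-1\le\tau^*\le M/\epsilon$. Let $\Lambda$ be the dual cone of $\mathcal K$, let $I:=[-2,M/\epsilon+1]$, and set
$$W_\beta:=X\times I\times\{\lambda\in\Lambda:\max_i|\lambda_i|\le\beta\}.$$
The multipliers are bounded in the same way in [17]. Confining $\tau$ to $I$ supplies the compactness of the feasible set that is assumed there.

Fix a reference distribution $\mu\in\mathscr P$. For $w=(x,\tau,\lambda)$ define
$$G(x,\xi,\tau):=-Z(x,\xi)+\tau Z(x,\xi)_-,\qquad R(w,\xi):=G(x,\xi,\tau)-\lambda^T\psi(\xi),$$
$$h(w):=\max_{\xi\in\Xi}R(w,\xi),\qquad e_\gamma(w):=\frac1\gamma\ln\mathbb E_\mu\big[e^{\gamma R(w,\xi)}\big].$$
Both $h$ and $e_\gamma$ are convex in $(\tau,\lambda)$, and $e_\gamma\le h$. The semi-infinite and entropic feasible sets are
$$\mathcal F_\beta:=\{w\in W_\beta:h(w)\le0\}\subset\mathcal F_\beta(\gamma):=\{w\in W_\beta:e_\gamma(w)\le0\}.$$
Written as a maximization, the approximate problem of [17] is
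$$\tau(\gamma,\beta):=\max\{\tau:(x,\tau,\lambda)\in\mathcal F_\beta(\gamma)\}.\tag{2.2}$$

Its error has two sources, the smoothing and the multiplier bound. Let $\Phi(x,\tau):=\max_{P\in\mathcal P}\mathbb E_P[G(x,\xi,\tau)]$, and let $\Phi_\beta(x,\tau)$ be the minimum of $h(x,\tau,\cdot)$ over the multipliers allowed in $W_\beta$. We measure the two sources by
$$\Delta(\gamma,\beta):=\max_{W_\beta}(h-e_\gamma),\qquad\omega(\beta):=\max_{X\times I}(\Phi_\beta-\Phi).$$

**Lemma 2.1** *Under Assumption 2.1, $\omega(\beta)\downarrow0$ as $\beta\to\infty$. Moreover, $\omega(\beta)=0$ for large $\beta$ under the Slater condition*
$$0\in\operatorname{int}\big(\{\mathbb E_P[\psi]:P\in\mathscr P\}+\mathcal K\big).\tag{2.3}$$

**Proof.** Since $\mathscr P$ is convex and weakly compact, the minimax theorem gives
$$\inf_{\lambda\in\Lambda}h(x,\tau,\lambda)=\max_{P\in\mathscr P}\inf_{\lambda\in\Lambda}\mathbb E_P[R]=\Phi(x,\tau).$$
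Thus $\Phi_\beta\downarrow\Phi$ pointwise. These functions are continuous, so the convergence is uniform by Dini's theorem.

If the set in (2.3) contains the closed ball of radius $r>0$ about the origin, then $h(w)\ge r\|\lambda\|-\max|G|$ for $\lambda\in\Lambda$. Also $h(x,\tau,0)\le\max|G|$. Hence the infimum is attained with $\|\lambda\|\le2\max|G|/r$. ■

Call $\beta\ge1$ *admissible* if $\omega(\beta)\le\epsilon/2$. All large $\beta$ are admissible, whether or not (2.3) holds. The next lemma uses Robinson's argument for convex inequalities [21].

**Lemma 2.2** *Let Assumption 2.1 hold, let $\beta$ be admissible, and let $g$ be $h$ or $e_\gamma$. For each $w\in W_\beta$ there is $w'\in W_\beta$ with $g(w')\le0$ and*
$$|\tau-\tau'|\le\frac{2|I|}{\epsilon}g(w)_+,\qquad\|w-w'\|\le C_\beta\, g(w)_+,\qquad C_\beta:=\frac{2(|I|+2\sqrt q\,\beta)}{\epsilon}.$$

**Proof.** Since $G(x,\xi,-2)=-|Z(x,\xi)|$, we have $\Phi(x,-2)\le-\epsilon$. So there is $w^0=(x,-2,\lambda^0)\in W_\beta$, with the same $x$ as $w$, such that $g(w^0)\le h(w^0)\le-\epsilon/2$. Take $w'=(1-t)w+tw^0$ with $t=g(w)_+/(g(w)_++\epsilon/2)$. Convexity gives $g(w')\le0$, and the estimates follow from $t\le2g(w)_+/\epsilon$. ■

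With $g=h$, this is the error bound required in [17, Assumption 3.2].

**Theorem 2.1** *Let Assumption 2.1 hold and let $\beta$ be admissible. Then, for every $\mu$ and every $\gamma>0$,*

*(i) $\mathbb H(\mathcal F_\beta(\gamma),\mathcal F_\beta)\le C_\beta\Delta(\gamma,\beta)$;*

*(ii) $-\omega(\beta)/\epsilon\le\tau(\gamma,\beta)-\tau^*\le\Delta(\gamma,\beta)/\epsilon$.*

*If $\omega(\beta)=0$, the maximum of $\tau$ over $\mathcal F_\beta$ is $\tau^*$.*

**Proof.** Part (i). On $\mathcal F_\beta(\gamma)$ we have $h\le\Delta(\gamma,\beta)$. Apply Lemma 2.2 with $g=h$.

Part (ii). For $w\in W_\beta$ and $P\in\mathcal P$ we have $\tau\mathbb E_P[Z_-]-\mathbb E_P[Z]\le h(w)$. Therefore
$$\tau\le\rho(x)+h(w)_+/\epsilon,$$
which gives the upper bound. Next let $x^*$ solve (2.1) and put $\tau_1:=\tau^*-\omega(\beta)/\epsilon\in I$. Then $\Phi(x^*,\tau_1)\le-\omega(\beta)$, so $\Phi_\beta(x^*,\tau_1)\le0$. Thus $\mathcal F_\beta$ contains a point with $\tau=\tau_1$, which gives the lower bound. The same two observations prove the last assertion. ■

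## 3 Extrapolation for subanalytic problems

By *subanalytic* we always mean globally subanalytic, that is, definable in the structure $\mathbb R_{\rm an}$. This class contains the semialgebraic sets and functions, and the restrictions of analytic functions to compact boxes. Adding the unrestricted exponential gives the structure $\mathbb R_{\rm an,exp}$. We use the following known facts.

**(F1)** (See [12].) Both structures are o-minimal. In an o-minimal structure, definability is preserved by composition, closure, differentiation, suprema and infima. A definable function of one variable is eventually monotone, and eventually $C^m$ for each $m$. Definable sets and functions admit finite $C^1$ cell decompositions. In particular, the members of a definable family of subsets of $\mathbb R$ have boundedly many components, and their lengths, when finite, form a definable function. A subanalytic function of one variable has convergent Puiseux expansions at $0^+$ and at $\infty$.

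**(F2)** (Preparation; see [13, 16].) Let $g(a,t)$ be subanalytic, with $t\in\mathbb R$. Its domain is a finite union of subanalytic cells whose fibres over $a$ are points or open intervals. On each cell of the second kind,
$$g(a,t)=c(a)|t-\theta(a)|^r u(a,t),$$
where $r\in\mathbb Q$, the functions $c,\theta$ are subanalytic, $\theta(a)$ lies outside the fibre, and $1/2\le u\le2$.

**(F3)** (Integration; see [10] and [9, Theorem 1.3].) If $g(a,\xi)$ is subanalytic and integrable in $\xi$ for every $a$, then $\int g(a,\xi)\,d\xi$ is a finite sum $\sum_i g_i(a)\prod_j\ln g_{ij}(a)$, with $g_i$ and $g_{ij}>0$ subanalytic.

**(F4)** (Uniformization and normal crossings; see [5, Theorem 0.1 and Section 4].) A compact subanalytic set is the union of the images of finitely many cubes $[0,1]^d$ under maps analytic near those cubes. The maps can be chosen so that each coordinate is either zero or a monomial times a nowhere vanishing analytic function.

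**Assumption 3.1** *The sets $X,\Xi,\mathcal K$ and the functions $Z,\psi$ are subanalytic. The distribution $\mu$ has support $\Xi$ and a bounded subanalytic Lebesgue density $\varphi$.*

For example, $\mu$ may be uniform when $\Xi$ is subanalytic and is the closure of its interior. Assumptions 2.1 and 3.1 are in force throughout this section.

**Proposition 3.1** *There are $C,c>0$ such that, for $\beta\ge1$ and $\gamma\ge2$,*
$$\omega(\beta)\le C\beta^{-c},\qquad\Delta(\gamma,\beta)\le C\ln(\gamma\beta)/\gamma .$$

**Proof.** The function $\omega$ is subanalytic and decreases to zero, so the first bound follows from (F1). The same reasoning, applied to moduli of continuity, shows that $Z$ and $\psi$ are Hölder continuous with some exponent $\alpha>0$. Hence $|R(w,\xi)-R(w,\xi')|\le C\beta\|\xi-\xi'\|^\alpha$ on $W_\beta$.

For $0<r\le1$, let $\sigma(r)$ be the supremum of those $\sigma\in(0,1]$ with the following property: every ball of radius $r$ centred in $\Xi$ contains a ball of radius $\sigma$ on which $\varphi\ge\sigma$. Cover $\Xi$ by finitely many balls of radius $r/2$ centred in $\Xi$. Each has positive mass, and a subanalytic set of positive Lebesgue measure has interior. Thus $\sigma(r)>0$. Since $\sigma$ is subanalytic and nondecreasing, there is $N$ such that every ball of radius $r$ centred in $\Xi$ has mass at least $cr^N$.

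Now integrate over the ball of radius $(\gamma\beta)^{-1/\alpha}$ about a maximizer of $R(w,\cdot)$. This gives $\mathbb E_\mu[e^{\gamma(R-h)}]\ge c(\gamma\beta)^{-N/\alpha}$. ■

The multiplier bound enters the smoothing error only through its logarithm. This will allow us to dispense with (2.3).

For extrapolation we need to know that the error does not oscillate as $\gamma$ grows. Fact (F3) does not cover the integrand $e^{\gamma R}$, but it does cover the tail probability
$$V(w,t):=\mu\{\xi:R(w,\xi)\ge t\},\qquad w\in W_\infty:=X\times I\times\Lambda .$$
The next lemma shows that this tail cannot imitate an exponential over a long range.

**Lemma 3.1** *There is $C>1$ with the following property. For every $w\in W_\infty$, every bounded interval $D$ contains an interval $D'$ with $|D'|\ge|D|/C$ such that $V(w,t)\le CV(w,t')$ for all $t,t'\in D'$.*

**Proof.** We first prove the property for $|g(a,\cdot)|$, uniformly in $a$, when $g$ is subanalytic. Suppose that (F2) gives $N$ cells. One of their fibres meets $D$ in an interval of length at least $|D|/N$. On the half of that interval farther from $\theta(a)$, the quantity $|t-\theta(a)|$ varies by a factor of at most 2. So $|g|$ varies there by a factor of at most $4\cdot2^{|r|}$.

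By (F3), $V=\sum_i g_i\prod_j\ln g_{ij}$. Apply the property successively to the functions $g_{ij}$. We obtain a constant $C_1$, an interval $D_1\subset D$ with $|D_1|\ge|D|/C_1$, and numbers $y_{ij}>0$ such that $g_{ij}(w,t)/y_{ij}\in[1/C_1,C_1]$ on $D_1$.

Let $\operatorname{Ln}$ equal $\ln$ on $[1/C_1,C_1]$ and zero elsewhere. The function
$$\widetilde V(w,y,z,t):=\sum_i g_i(w,t)\prod_j\Big(z_{ij}+\operatorname{Ln}\frac{g_{ij}(w,t)}{y_{ij}}\Big)$$
is subanalytic in all its variables, and its definition does not depend on $D$. For $z_{ij}=\ln y_{ij}$ it equals $V(w,t)$ on $D_1$. Apply the first paragraph to $\widetilde V$ and $D_1$, with $a=(w,y,z)$. ■

**Lemma 3.2** *The following hold uniformly in $w\in W_\infty$ and $\gamma>0$.*

*(i) $\gamma e_\gamma(w)=\sup_t\{\gamma t+\ln V(w,t)\}+O(1)$.*

*(ii) For every $\delta>0$ there is a function $L_\delta$, definable in $\mathbb R_{\rm an,exp}$, such that*
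$$L_\delta(w,\gamma)\le\gamma e_\gamma(w)\le L_\delta(w,\gamma)+\delta.$$

**Proof.** Suppress $(w,\gamma)$ from the notation and put
$$F(t):=e^tV(w,t/\gamma),\qquad S:=\sup_tF(t),\qquad\ell(u):=|\{t:F(t)\ge e^{-u}S\}|.$$
Markov's inequality gives $0<S\le\mathbb E_\mu[e^{\gamma R}]$. By Fubini's theorem,
$$1\le\frac{\mathbb E_\mu[e^{\gamma R}]}{S}=\frac1S\int_{\mathbb R}F(t)\,dt=\int_0^\infty\ell(u)e^{-u}\,du=:Q.\tag{3.4}$$

Part (i). By (F1) and (F3), the set $\{F>0\}$ splits into boundedly many points and open intervals such that, on each interval, $F$ is $C^1$ and $(\ln F)'$ stays in one of
$$[1/2,\infty),\qquad(-\infty,-1/2],\qquad(-1/2,1/2).$$
An interval of the first or second kind contributes at most $2u$ to $\ell(u)$. On an interval of the third kind, $\ln V(w,t/\gamma)$ decreases at rate at least $1/2$. The conclusion of Lemma 3.1 is invariant under rescaling $t$, so such an interval has length at most $2C\ln C$. Consequently
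$$\ell(u)\le C(1+u)\qquad(u\ge0).\tag{3.5}$$
Thus $Q$ is uniformly bounded, and (3.4) proves (i).

Part (ii). The functions $S$ and $\ell$ are definable, jointly with their parameters. For a fixed integer $N\ge2$, so is the finite sum
$$Q_N:=\sum_{j=0}^{N^2-1}\ell(j/N)\big(e^{-j/N}-e^{-(j+1)/N}\big).$$
Since $\ell$ is nondecreasing, (3.4) and (3.5) give
$$Q\ge Q_N\ge e^{-1/N}\int_0^{N-1/N}\ell(u)e^{-u}\,du\ge e^{-1/N}\big(1-CNe^{-N}\big)Q.$$
Take $L_\delta:=\ln S+\ln Q_N$ with $N$ large. ■

Lemma 3.2 is enough for the rate $o(1/\gamma)$. The next two lemmas serve to bound the second term of the error, which determines the sharp rates in Section 4.

**Lemma 3.3** *Fix $\beta\ge1$ and a positive integer $K$ with $\Delta(\gamma,\beta)\le K\eta$ for $\gamma\ge2$. There are finitely many subanalytic functions $\alpha_i(w)\le h(w)$ and $B_i(w,\eta)\in[\eta^{K+1},1]$, defined for $w\in W_\beta$ and $0<\eta<1$, such that*
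$$\gamma e_\gamma(w)=\max_i\{\gamma\alpha_i(w)+\ln B_i(w,\eta)\}+O(\ln s)$$
*uniformly on $W_\beta$ as $\gamma\to\infty$, where $\eta=s/\gamma$.*

**Proof.** Step 1. We replace $V$ by a subanalytic function. After an affine change of $\xi$, assume $\Xi\subset[0,1]^k$. Put $v_0:=\mathbf 1\{\xi\in\Xi,\ R(w,\xi)\ge t\}\,\varphi(\xi)/\sup\varphi$, and eliminate the coordinates one at a time by
$$v_j:=\sup_{y>0}\,y\,|\{\xi_j\in[0,1]:v_{j-1}\ge y\}|,\qquad j=1,\dots,k.$$
These functions are subanalytic, take values in $[0,1]$, and satisfy
$$v_j\le\int_0^1v_{j-1}\,d\xi_j\le\int_0^1\min\{1,v_j/y\}\,dy=v_j\ln(e/v_j).$$
Let $\bar v_j$ be the integral of $v_j$ over the remaining coordinates. Jensen's inequality gives $\bar v_j\le\bar v_{j-1}\le\bar v_j\ln(e/\bar v_j)$. Hence $v(w,t):=v_k$ satisfies
$$v\le V/\sup\varphi\le v\ln^k(e/v),$$
where the right side is read as zero if $v=0$.

We have $V(w,t)=0$ for $t>h(w)$, and $\gamma e_\gamma\ge\gamma h-Ks$. So only those $t$ with $V(w,t)\ge c\gamma^{-K}$ matter in Lemma 3.2(i). For them, $\ln V=\ln v+O(\ln s)$. With $T:=\max_{W_\beta\times\Xi}|R|$, it follows that
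$$\gamma e_\gamma(w)=\sup_{|t|\le T}\{\gamma t+\ln v(w,t)\}+O(\ln s).$$

Step 2. Apply (F2) to $v$ on the set $\{v>0,\ |t|\le T\}$, where necessarily $t\le h(w)$. A cell with one-point fibres contributes a term $\gamma\alpha(w)+\ln v(w,\alpha(w))$. On a fibre $(\alpha,\alpha')$ we must maximize, up to $O(1)$,
$$\gamma t+\ln\big(c|t-\theta|^r\big).$$
If $r\le0$ this function is convex. If $r>0$ and $\theta\le\alpha$ it is increasing. In both cases its supremum is the larger of its two endpoint limits, which are bounded above because $v\le1$.

In the remaining case, $r>0$ and $d:=\theta-\alpha'\ge0$. Then
$$\sup_{0<y<\alpha'-\alpha}\{-\gamma y+r\ln(d+y)\}=r\ln\big(d+\min\{1/\gamma,\alpha'-\alpha\}\big)+O(1).$$
For the lower bound, let $y$ tend to the displayed minimum. For the upper bound, use $d+y\le\gamma y(d+1/\gamma)$ when $y>1/\gamma$. Replacing $1/\gamma$ by $\eta$ on the right changes the expression by at most $r\ln s$.

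Every cell therefore contributes terms of the required form with $0\le B_i\le2$. Outside the projection of the cell, set $\alpha_i=h$ and $B_i=0$. Finally, project $B_i$ onto $[\eta^{K+1},1]$. A term that is lowered changes by at most $\ln2$. A term that is raised is at most $\gamma h-Ks\le\gamma e_\gamma$ for large $\gamma$. So the estimate is preserved. ■

The next lemma is a quantitative statement in the spirit of logarithmic limit sets [1].

**Lemma 3.4** *Let $\mathcal A$ be a compact subanalytic set of points $(\eta,b,y)$, with $b,y$ vectors, such that $0\le\eta\le1$ and $\eta^{K+1}\le b_i\le1$. The following holds for all large $\sigma$. If $0<\eta_1,\eta_2\le e^{-\sigma}$ and $(\eta_1,b,y)\in\mathcal A$, then there is $(\eta_2,b',y')\in\mathcal A$ with*
$$\|y-y'\|+\max_i\Big|\frac{\ln b_i}{\ln\eta_1}-\frac{\ln b_i'}{\ln\eta_2}\Big|\le C\,\frac{\ln\sigma}{\sigma}.$$

**Proof.** Write $(\eta_1,b,y)=\chi(z)$, where $\chi$ is one of the maps in (F4). Up to factors bounded between positive constants, the coordinates $\eta$ and $b_i$ of $\chi$ are monomials $z^a$ and $z^{a^i}$. Since $b_i\ge\eta^{K+1}$, every variable occurring in $z^{a^i}$ occurs in $z^a$.

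Let $D:=\{l:a_l>0,\ z_l<1/\sigma\}$. This set is nonempty for large $\sigma$, because $\eta_1\le e^{-\sigma}$. For $t\ge0$, put $z'_l:=z_l^t/\sigma$ if $l\in D$, and $z'_l:=z_l$ otherwise. The first coordinate of $\chi(z')$ is at least $c\sigma^{-\sum_l a_l}>\eta_2$ at $t=0$, and it tends to zero as $t\to\infty$. Choose $t$ so that it equals $\eta_2$, and write $\chi(z')=(\eta_2,b',y')$. Since $|z_l-z'_l|\le1/\sigma$, we have $\|y-y'\|\le C/\sigma$.

Put $u:=\sum_{l\in D}a_l\ln z_l$, and define $\zeta_i$ by $\sum_{l\in D}a^i_l\ln z_l=\zeta_iu$. The numbers $\zeta_i$ are uniformly bounded. Up to errors $O(\ln\sigma)$, the four numbers $\ln\eta_1,\ln b_i,\ln\eta_2,\ln b'_i$ equal $u,\zeta_iu,tu,t\zeta_iu$ respectively. Both ratios in the statement are therefore $\zeta_i+O(\ln\sigma/\sigma)$. ■

We also record a classical property of Hardy fields.

**Lemma 3.5** *Let $U$ be definable in an o-minimal structure, and let $s\to\infty$. If $U(s)=O(s^a)$, then $U^{(m)}(s)=O(s^{a-m})$ for each $m$. If $U(s)=\kappa s+O(\ln s)$, then $U'(s)=\kappa+O(1/s)$ and $U^{(m)}(s)=O(s^{-m})$ for $m\ge2$.*

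**Proof.** Eventually $U'$ is monotone and of constant sign, so
$$s|U'(s)|\le\max\{|U(2s)-U(s)|,\ 2|U(s)-U(s/2)|\}.$$
Induction gives the first claim. For the second, $s(U'(s)-\kappa)$ is eventually monotone. Its limit is finite, since otherwise $|U(s)-\kappa s|/\ln s\to\infty$. Now apply the first claim to $U'-\kappa$. ■

For a function $\vartheta$ of $\gamma$, define the extrapolation rules
$$T_m\vartheta(\gamma):=\sum_{j=0}^m(-1)^{m-j}\binom mj2^j\,\vartheta(2^j\gamma).$$
In particular, $T_2\vartheta(\gamma)=\vartheta(\gamma)-4\vartheta(2\gamma)+4\vartheta(4\gamma)$. The weights sum to one. Thus, for any number $\vartheta^*$,
$$\gamma\big(T_m\vartheta(\gamma)-\vartheta^*\big)=\mathsf D^mU(s),\qquad U(s):=e^s\big(\vartheta(e^s)-\vartheta^*\big),\tag{3.6}$$
where $\mathsf DU(s):=U(s+\ln2)-U(s)$. If $U$ is $C^m$, then $\mathsf D^mU(s)=(\ln2)^mU^{(m)}(s')$ for some $s'\in[s,s+m\ln2]$.

We can now state the main result.

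**Theorem 3.1** *Let Assumptions 2.1 and 3.1 hold, and let $\gamma\to\infty$.*

*(i) Put $\beta(\gamma):=\exp((\ln\gamma)^{3/2})$ and $\tau(\gamma):=\tau(\gamma,\beta(\gamma))$. Then*
$$\tau(\gamma)-4\tau(2\gamma)+4\tau(4\gamma)=\tau^*+o(1/\gamma).$$

*(ii) Fix an admissible $\beta$ and a Lipschitz subanalytic function $J$ on $W_\beta$. Let $\vartheta(\gamma)$ and $\vartheta^*$ be its maxima over $\mathcal F_\beta(\gamma)$ and $\mathcal F_\beta$. There is $\kappa\ge0$ such that*
$$\vartheta(\gamma)-\vartheta^*=\frac{\kappa\ln\gamma+O(\ln\ln\gamma)}{\gamma},\tag{3.7}$$
$$T_1\vartheta(\gamma)-\vartheta^*=\frac{\kappa\ln2+o(1)}{\gamma},\qquad T_2\vartheta(\gamma)-\vartheta^*=o(1/\gamma).\tag{3.8}$$

*(iii) In (ii), let $J(w)=\tau$ and $\omega(\beta)=0$, so that $\vartheta^*=\tau^*$. If some maximizer $w^*$ over $\mathcal F_\beta$ satisfies $\mu\{R(w^*,\cdot)=0\}=0$, then $\kappa>0$.*

**Proof.** Part (i). Let $U(s):=e^s(\tau(e^s)-\tau^*)$. Proposition 3.1 gives $\gamma\omega(\beta(\gamma))\to0$ and $\gamma\Delta(\gamma,\beta(\gamma))=O(s^{3/2})$. By Theorem 2.1, $U(s)=O(s^{3/2})$.

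Fix $\delta>0$ and define
$$\tau_\delta(\gamma):=\sup\{\tau:w\in W_{\beta(\gamma)},\ L_\delta(w,\gamma)\le0\}.$$
The set in this supremum contains $\mathcal F_{\beta(\gamma)}(\gamma)$, and $e_\gamma\le\delta/\gamma$ on it. Lemma 2.2 with $g=e_\gamma$ yields
$$0\le\tau_\delta(\gamma)-\tau(\gamma)\le C\delta/\gamma,$$
where $C=2|I|/\epsilon$ depends on neither $\delta$ nor $\gamma$.

The function $U_\delta(s):=e^s(\tau_\delta(e^s)-\tau^*)$ is definable in $\mathbb R_{\rm an,exp}$ and differs from $U$ by at most $C\delta$. Lemma 3.5 gives $U_\delta''(s)=O(s^{-1/2})$, so $\mathsf D^2U_\delta(s)\to0$. Hence $\limsup|\mathsf D^2U(s)|\le4C\delta$. Let $\delta\downarrow0$ and use (3.6).

Part (ii). Take $K,\alpha_i,B_i$ from Lemma 3.3. Consider the pairs $(w,\eta)\in W_\beta\times(0,1)$ with $h(w)\le K\eta$ and $J(w)\ge\vartheta^*$. To each such pair associate the point $(\eta,b,y)$ with
$$b_i=B_i(w,\eta),\qquad y_0=\frac{J(w)-\vartheta^*}{\eta},\qquad y_i=\frac{\alpha_i(w)_+}{\eta}.$$
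Here $0\le y_i\le K$, and $y_0$ is bounded by Lemma 2.2. The closure $\mathcal A$ of the set of these points is therefore compact and subanalytic.

Divide the estimate of Lemma 3.3 by $s$, use $\ln\eta=-s+\ln s$, and take positive parts. Since $0\le\ln b_i/\ln\eta\le K+1$, we obtain
$$\frac{e_\gamma(w)_+}{\eta}=\max_i\Big(y_i-\frac{\ln b_i}{\ln\eta}\Big)_++O\Big(\frac{\ln s}{s}\Big),\qquad J(w)=\vartheta^*+\eta y_0.\tag{3.9}$$
The set $W_\beta$ is compact, and $J$ and $(w,\gamma)\mapsto e_\gamma(w)$ are continuous. So every point of $\mathcal A$ with small $\eta>0$ satisfies (3.9) for some $w\in W_\beta$.

Let $\gamma$ be large, let $\gamma_1,\gamma_2\ge\gamma$, and put $\eta_j:=\ln\gamma_j/\gamma_j$. A maximizer of $J$ over $\mathcal F_\beta(\gamma_1)$ gives a point of $\mathcal A$ with first coordinate $\eta_1$. Move it to first coordinate $\eta_2$ by Lemma 3.4, with $\sigma=s-\ln s$. Applying (3.9) to both points, we find $w\in W_\beta$ with
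$$\frac{e_{\gamma_2}(w)_+}{\eta_2}\le C\frac{\ln s}{s},\qquad\frac{J(w)-\vartheta^*}{\eta_2}\ge\frac{\vartheta(\gamma_1)-\vartheta^*}{\eta_1}-C\frac{\ln s}{s}.$$
By Lemma 2.2, $w$ lies within $C\eta_2\ln s/s$ of $\mathcal F_\beta(\gamma_2)$. Since $J$ is Lipschitz and the roles of $\gamma_1,\gamma_2$ are symmetric,
$$\Big|\frac{\vartheta(\gamma_1)-\vartheta^*}{\eta_1}-\frac{\vartheta(\gamma_2)-\vartheta^*}{\eta_2}\Big|\le C\frac{\ln s}{s}.$$
These ratios therefore converge to some $\kappa\ge0$. Taking $\gamma_1=\gamma$ and $\gamma_2\to\infty$ proves (3.7).

For (3.8), repeat the construction of Part (i) with $J$ in place of $\tau$ and with $\beta$ fixed. Lemma 2.2 again gives $|U_\delta-U|\le C\delta$. By (3.7) and Lemma 3.5, $U_\delta'\to\kappa$ and $U_\delta''\to0$. Letting $\delta\downarrow0$ gives $\mathsf DU\to\kappa\ln2$ and $\mathsf D^2U\to0$.

Part (iii). The function $V(w^*,-t)$ tends to zero as $t\downarrow0$. By (F1) and (F3), near zero it is a polynomial in $\ln t$ whose coefficients are Puiseux series. It is therefore $O(t^c)$ for some $c>0$. Thus
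$$\mathbb E_\mu[e^{\gamma R(w^*,\xi)}]\le V(w^*,-\gamma^{-1/2})+e^{-\sqrt\gamma}\le\gamma^{-c/3}$$
for large $\gamma$. Since $Z_-\le M$, the component $\tau$ of $w^*$ can be raised by $c\eta/(3M)$ without leaving $\mathcal F_\beta(\gamma)$. Hence $\kappa\ge c/(3M)$. ■

Part (iii) shows that, when the active set is null, the unextrapolated error really is of order $\ln\gamma/\gamma$. Part (ii) also describes the feasible set. With $J=d(\cdot,\mathcal F_\beta)$, formula (3.7) is an expansion of $\mathbb H(\mathcal F_\beta(\gamma),\mathcal F_\beta)$. With $J=-\|\cdot-w_0\|$, formula (3.8) recovers $d(w_0,\mathcal F_\beta)$ to within $o(1/\gamma)$ for each fixed $w_0$.

These statements are asymptotic for each fixed problem, and we do not claim uniformity in the data or in $J$. They improve the estimate of the optimal ratio but do not produce a new portfolio. If each value of (2.2) is computed with error at most $\delta$, the additional error in $T_m$ is at most $3^m\delta$.

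## 4 Ambiguity sets with quadratic moment constraints

We now consider a class of problems for which rules of every order can be analyzed.

**Assumption 4.1** *The set $\Xi$ is a convex polytope with nonempty interior, and $\mu$ is uniform on $\Xi$. The function $Z(x,\cdot)$ is affine for each $x$, and the components of $\psi$ are polynomials of degree at most two.*

On a polytope, this covers linear portfolio returns with the componentwise mean and covariance bounds of [17, Section 4]. It also covers the conic bounds of Delage and Ye [11]. We use one further known result.

**(F5)** (Pfaffian closure [22].) There is an o-minimal structure $\mathcal S$ containing $\mathbb R_{\rm an,exp}$ with the following property. Let $O\subset\mathbb R^N$ be open, connected and definable in $\mathcal S$, and let $F:O\times\mathbb R\to\mathbb R^N$ be $C^1$ and definable in $\mathcal S$. Then every $C^1$ function $g$ on $O$ with $\nabla g(a)=F(a,g(a))$ is definable in $\mathcal S$.

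The next proof reduces Gaussian integrals to integrals over faces, an idea that goes back at least to Plackett [20].

**Lemma 4.1** *Under Assumptions 2.1, 3.1 and 4.1, the function $(w,\gamma)\mapsto e_\gamma(w)$ on $W_\infty\times(0,\infty)$ is definable in $\mathcal S$.*

**Proof.** Step 1. Let $\Sigma_d$ be the standard simplex in $\mathbb R^d$. For symmetric $Q$ and $b\in\mathbb R^d$, put
$$S_d(Q,b):=\int_{\Sigma_d}\exp(\xi^TQ\xi+b^T\xi)\,d\xi .$$
This function is analytic. We show by induction that it is definable, starting from $S_0=1$. The divergence theorem gives
$$2Q\nabla_bS_d+bS_d=B(Q,b),$$
where $B$ is the sum, over the facets, of the outer unit normal times the integral over that facet. After an affine parametrization, each facet integral is a constant times an exponential times a value of $S_{d-1}$. So $B$ is analytic and definable.

Where $\det Q\ne0$, we have
$$\nabla_bS_d=\tfrac12Q^{-1}(B-bS_d),\qquad\frac{\partial S_d}{\partial Q_{ij}}=(2-\delta_{ij})\frac{\partial^2S_d}{\partial b_i\,\partial b_j}\quad(i\le j).$$
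Differentiate the first identity in $b$ and substitute it into the result. It follows that every first derivative of $S_d$ is an affine function of $S_d$ with analytic definable coefficients. By (F5), $S_d$ is definable on each of the finitely many components of $\{\det Q\ne0\}$. Its full graph is the closure of its graph over this dense set, and so is definable.

Step 2. Partition $X$ according to the signs of $Z(x,\cdot)$ at the vertices of $\Xi$. On each part, either $Z(x,\cdot)$ does not change sign on $\Xi$, or its zero set cuts $\Xi$ into two polytopes. Their face lattices are independent of $x$, and their vertices are subanalytic in $x$. Barycentric subdivision then gives finitely many simplices, with subanalytic vertices, on each of which $R(w,\cdot)$ is quadratic. Mapping these simplices affinely onto $\Sigma_k$ expresses $\mathbb E_\mu[e^{\gamma R}]$ as a finite sum of definable functions. ■

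**Theorem 4.1** *Let Assumptions 2.1, 3.1 and 4.1 hold, and fix $m\ge2$.*

*(i) With $\tau(\gamma)$ as in Theorem 3.1(i),*
$$T_m\tau(\gamma)-\tau^*=O\big(\gamma^{-1}(\ln\gamma)^{3/2-m}\big).$$

*(ii) With $\beta$, $J$ and $\vartheta$ as in Theorem 3.1(ii),*
$$T_m\vartheta(\gamma)-\vartheta^*=O\Big(\frac1{\gamma\ln^m\gamma}\Big).$$
*In particular, under (2.3) and for fixed large $\beta$, the rule $T_m$ applied to $\tau(\cdot,\beta)$ approximates $\tau^*$ at this rate.*

**Proof.** By Lemma 4.1, the function $U$ in (3.6) is itself definable in $\mathcal S$ in both cases. In case (i), we showed in the proof of Theorem 3.1 that $U(s)=O(s^{3/2})$. In case (ii), (3.7) gives $U(s)=\kappa s+O(\ln s)$. Lemma 3.5 bounds $U^{(m)}$ by $O(s^{3/2-m})$ and $O(s^{-m})$ respectively, and (3.6) gives the two estimates. The last assertion follows from Lemma 2.1 and Theorem 2.1. ■

## 5 Examples and lower bounds

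Both lower bounds come from one family of problems. Let $X$ be a single point, let $\mu$ be uniform on $\Xi=[-1,1]\times[0,1]^2$, and write $\xi=(\xi_0,\xi_1,\xi_2)$. Given a Lipschitz function $g(\xi_1,\xi_2)$ with minimum zero, set
$$Z=\xi_0,\qquad\psi_1=\tfrac12-\xi_0+g,\qquad\psi_2=\tfrac14+\xi_0-\xi_0^2,\qquad\mathcal K=\mathbb R^2_+.\tag{5.10}$$

The distribution with $g=0$ and $\xi_0=1,-1$ with probabilities $4/5,1/5$ satisfies both constraints strictly, so (2.3) holds. Since $\xi_0^2-\xi_0\le2(\xi_0)_-$, Assumption 2.1 holds with $\epsilon=1/8$. On $\mathcal P$ we have $\mathbb E_P[Z]\ge1/2$ and $\mathbb E_P[Z_-]\le\mathbb E_P[(1-\xi_0)/2]\le1/4$. The probabilities $3/4,1/4$ give a feasible distribution attaining both bounds. Thus $\tau^*=2$.

Fix $\beta\ge3$ with $\omega(\beta)=0$, and put $A(t):=-\ln\mathbb E_\mu[e^{-tg}]$.

**Proposition 5.1** *For problem (5.10), with $H:=\ln4-\frac34\ln3$,*
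$$\gamma\big(\tau(\gamma,\beta)-2\big)=4\big[\ln(2\gamma)+A(2\gamma)-H\big]+O(s^2/\gamma).$$

**Proof.** Write $R=R_0(\xi_0)-\lambda_1g$. The values $r_\pm:=R_0(\pm1)$ satisfy
$$r_+=-1+\tfrac12\lambda_1-\tfrac14\lambda_2,\qquad r_-=1+\tau-\tfrac32\lambda_1+\tfrac74\lambda_2,\qquad3r_++r_-=\tau-2+\lambda_2.$$
The data are Lipschitz on a box, so integration over small balls gives $\Delta(\gamma,\beta)=O(\eta)$ and $A(t)=O(\ln t)$. At a solution of (2.2) we have $\tau\ge2$, $\lambda_2\ge0$ and $r_\pm\le h\le C\eta$. It follows that $(\tau,\lambda_1,\lambda_2)=(2,2,0)+O(\eta)$.

On any region of this form, $R_0$ has slope $1+O(\eta)$ on $(0,1)$ and slope $-1+O(\eta)$ on $(-1,0)$. The function $A$ is concave and nondecreasing with $A(0)=0$, so $0\le tA'(t)\le A(t)$. Hence $A(\gamma\lambda_1)=A(2\gamma)+O(s\eta)$, and
$$\gamma e_\gamma(w)=\ln\big(e^{\gamma r_+}+e^{\gamma r_-}\big)-\ln(2\gamma)-A(2\gamma)+O(s\eta).$$
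By the weighted arithmetic-geometric mean inequality, the first term on the right is at least $\gamma(\tau-2+\lambda_2)/4+H$. Equality holds when $\gamma(r_+-r_-)=\ln3$.

This proves the upper bound on $\tau(\gamma,\beta)$. For the lower bound, take $\tau$ to be the claimed main term minus $Cs\eta/\gamma$, take $\lambda_2=0$, and choose $\lambda_1$ to give equality. This point lies within $O(\eta)$ of $(2,2,0)$ and is feasible when $C$ is large. ■

A *linear rule with $m+1$ nodes* is an expression $\sum_{j=0}^ma_j\tau(b_j\gamma,\beta)$, where the $b_j>0$ are distinct, $\sum_ja_j=1$, and $a_j,b_j$ do not depend on $\gamma$. Denote its difference from $\tau^*$ by $E(\gamma)$.

**Theorem 5.1** *Consider problem (5.10).*

*(i) For $g=\xi_1\xi_2$, Assumptions 3.1 and 4.1 hold, and every linear rule with $m+1$ nodes satisfies*
$$\liminf_{\gamma\to\infty}\gamma(\ln\gamma)^m|E(\gamma)|>0.$$

*(ii) For every integer $N\ge1$ there is $g\in C^N$ such that every linear rule satisfies*
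$$\limsup_{\gamma\to\infty}\frac{\gamma|E(\gamma)|}{\ln\gamma}>0.$$

**Proof.** Put $U(s):=e^s(\tau(e^s,\beta)-2)$ and $\alpha_j:=a_j/b_j$. Then $\gamma E(\gamma)=\sum_j\alpha_jU(s+\ln b_j)$.

Part (i). With $c_E$ denoting Euler's constant,
$$\mathbb E_\mu[e^{-t\xi_1\xi_2}]=\frac1t\int_0^t\frac{1-e^{-u}}u\,du=\frac{\ln t+c_E+O(e^{-t})}{t}.$$
Proposition 5.1 therefore gives, for suitable constants $c_1,c_2$,
$$U(s)=8s-4\ln(s+c_1)+c_2+O(s^2e^{-s}).$$
Let $d_i:=\sum_j\alpha_j(c_1+\ln b_j)^i$. The nodes are distinct and the $\alpha_j$ are not all zero. By the Vandermonde determinant, there is a least index $i\in\{0,\dots,m\}$ with $d_i\ne0$. Expanding the logarithm in powers of $1/s$ shows that $\gamma E(\gamma)$ is asymptotic to $8d_0s$ if $i=0$, to $8d_1$ if $i=1$, and to $4(-1)^id_i/(is^i)$ if $i\ge2$. In each case the claim follows.

Part (ii). Put $\ell_1=3$, $\ell_{i+1}=\ell_i^2$, $z_i=e^{-\ell_i}$ and $p_i=z_{i+1}^{N+1}$. Define a nondecreasing function $g$ of $\xi_1$ alone as follows. Let $g(0)=0$, let $g=p_i$ on $[2z_{i+1},z_i]$, and let $g=p_1$ on $[z_1,1]$. On $[z_{i+1},2z_{i+1}]$, join $p_{i+1}$ to $p_i$ by a rescaled copy of one smooth monotone step that is flat at both ends. The derivatives of order at most $N$ on this interval are $O(z_{i+1})$, so $g\in C^N$.

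Fix $y>0$ and let $t=y\ell_{i+1}/p_i$. Since $tp_{i+1}\to0$, for large $i$ we have
$$\tfrac12z_{i+1}+\tfrac12z_ie^{-y\ell_{i+1}}\le\mathbb E_\mu[e^{-tg}]\le2z_{i+1}+e^{-y\ell_{i+1}}.$$
Thus $A(t)/\ell_{i+1}\to\min\{1,y\}$, while $\ln t/\ell_{i+1}\to N+1$. Along $\gamma_i:=y\ell_{i+1}/(2p_i)$, Proposition 5.1 gives
$$\frac{\gamma_iE(\gamma_i)}{\ln\gamma_i}\to\frac4{N+1}\sum_j\alpha_j\big(N+1+\min\{1,b_jy\}\big).$$
As a function of $y$, the right side has a kink at $1/b_j$ whenever $\alpha_j\ne0$. It is therefore nonzero for some $y>0$. ■

Part (i) shows that the rate in Theorem 4.1(ii) is optimal for every $m\ge2$. It also shows that no fixed linear rule attains $O(\gamma^{-1-c})$, with $c>0$, on all subanalytic problems. For general subanalytic data, the upper bound proved here is $o(1/\gamma)$; the matching powers of the logarithm are established only under Assumption 4.1.
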